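\documentclass[10pt,onecolumn,letterpaper,twoside]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Fact}{Fact}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\newcommand*{\tran}{^{\mathsf{T}}}
\newcommand*{\dom}{\mathrm{dom}}
\newcommand*{\Src}{\mathrm{Src}}
\newcommand*{\Dst}{\mathrm{Dst}}
\newcommand*{\bA}{\mathbf{A}}
\newcommand*{\bD}{\mathbf{D}}
\newcommand*{\bM}{\mathbf{M}}
\newcommand*{\bQ}{\mathbf{Q}}
\newcommand*{\bW}{\mathbf{W}}
\newcommand*{\by}{\mathbf{y}}
\newcommand*{\bz}{\mathbf{z}}
\newcommand*{\be}{\mathbf{e}}
\newcommand*{\bg}{\mathbf{g}}
\newcommand*{\bdel}{\boldsymbol{\delta}}
\newcommand*{\blam}{\boldsymbol{\lambda}}

\title{A Short Proof of Vanishing Utility Gaps and Finite Queue Lengths for the Yu--Neely Backpressure Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

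\begin{document}
\maketitle

\begin{abstract}
The backpressure algorithm of Yu and Neely performs joint rate control and routing with a utility optimality gap of $O(1/t)$ after $t$ slots and with queue lengths that never exceed a constant. Its original analysis expands the Lyapunov drift at the start of a slot, and then cancels the resulting quadratic terms through strong concavity and Lipschitz estimates. This paper gives a shorter proof in which those terms never appear. The Lyapunov function, taken from the proximal method of multipliers, is convex, so its drift is at most its linearization at the end of the slot. This linearization is exactly the quantity bounded by the optimality condition of the algorithm, and both guarantees follow by summation. The proof is self-contained, recovers the original bounds, and halves the coefficient of the Lagrange multiplier in the bound on the physical queues.
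\end{abstract}

\section{Introduction}

A multi-hop network must decide in every slot how much data to admit and where to forward it. Backpressure routing, due to Tassiulas and Ephremides \cite{TE92}, bases the forwarding decisions on backlog differences across links. The drift-plus-penalty method adds rate control, and comes within $O(1/V)$ of the optimal utility with queues of size $O(V)$, for a tunable parameter $V$ \cite{Neely10}. Yu and Neely \cite{YN17} show that this tradeoff can be avoided when link capacities are fixed. Their algorithm adds the previous net arrivals to each backlog and penalizes changes of the rates quadratically. Its utility gap after $t$ slots is at most $\zeta/t$ for an explicit constant $\zeta$, while all queues stay bounded \cite[Theorems 1--2 and Corollary 1]{YN17}.

The proof in \cite{YN17} follows the technique of \cite{YN17b}. It expands the drift of the squared queue norm at the start of the slot, which leaves a quadratic error. A cross term is polarized to remove this error, which creates a second error. The second error is bounded by Lipschitz continuity and absorbed by a term obtained from strong concavity. We know of no other written proof for this algorithm. Work \cite{WS17} obtains optimal utility and finite queues for a different algorithm, based on ADMM.

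The closest arguments are found in convex optimization. In vector form, the algorithm of \cite{YN17} is a linearized version of the proximal method of multipliers \cite{Rock76}, or equivalently the primal-dual method of \cite{CP11} with diagonal step sizes \cite{PC11}. Work \cite[Theorem 2.5]{Xu16} proves an $O(1/t)$ rate for the former, and work \cite{Mal17} analyzes the latter in primal variables. The shortest treatment we know is that of Lu and Yang \cite{LY23}. Following \cite{HY12}, they first rewrite the method as a proximal point iteration for a saddle function, and then finish in four lines.

This paper proves the result of \cite{YN17} directly in the queue variables. The simplification has two parts:
\begin{enumerate}
\item The drift is linearized at the \emph{end} of the slot, where the quadratic remainder has the favorable sign and can be dropped. What remains is the optimality condition of the algorithm. The drift analysis thus becomes a single display (Lemma \ref{lm:drift}). It needs neither the cancellations of \cite{YN17} nor the saddle point reformulation of \cite{LY23}.
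\item A physical queue is compared with its virtual queue by one subtraction, without an auxiliary queue (Lemma \ref{lm:physical}). Only the width of the range of the virtual queue matters, which improves the constant.
\end{enumerate}

Note that the Lyapunov function used below, and its drift inequality as a statement about optimization methods, are not new. They appear in other notation in \cite{Xu16,HY12,LY23}, and a matrix of the same form as our $\bM$ is used in \cite{WS17}. The contribution is the short and complete derivation of the network result. Section \ref{sec:compare} compares the proofs step by step.

\section{System Model and Problem Formulation}

The model is that of \cite{YN17}. A network has a finite node set $\mathcal{N}$ and a set $\mathcal{L}$ of directed links between distinct nodes. Node $n$ has incoming links $\mathcal{I}(n)$, outgoing links $\mathcal{O}(n)$ and degree $d_n=|\mathcal{I}(n)|+|\mathcal{O}(n)|$. Each session $f$ in a finite set $\mathcal{F}$ has a source $\Src(f)$, a different node $\Dst(f)$ as destination, and a continuous concave utility $U_f$ whose domain $\dom(U_f)$ is $[0,\infty)$ or $(0,\infty)$. Link $l$ has capacity $C_l>0$ and is open to the sessions in $\mathcal{S}_l\subseteq\mathcal{F}$.

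A decision $\by=[x_f;\mu_l^{(f)}]_{f\in\mathcal{F},l\in\mathcal{L}}$ lists the source rates and the link rates, and has utility $U(\by)=\sum_{f}U_f(x_f)$. Let $\mathcal{C}$ be the convex set of decisions such that $x_f\in\dom(U_f)$ for each $f$ and, for each $l$,
\begin{align}
\sum_{f\in\mathcal{F}}\mu_l^{(f)}\le C_l,\qquad \mu_l^{(f)}\ge0~~\forall f\in\mathcal{S}_l,\qquad \mu_l^{(f)}=0~~\forall f\notin\mathcal{S}_l. \label{eq:link}
\end{align}
Let $\bA$ be the matrix that computes net arrivals. It has one row for each pair $(n,f)$ with $n\ne\Dst(f)$:
\begin{align}
(\bA\by)_n^{(f)}=x_f\mathbf{1}_{\{n=\Src(f)\}}+\sum_{l\in\mathcal{I}(n)}\mu_l^{(f)}-\sum_{l\in\mathcal{O}(n)}\mu_l^{(f)}. \label{eq:A}
\end{align}
The joint rate control and routing problem is
\begin{align}
\max~U(\by)\qquad\text{s.t.}\quad \bA\by\le\mathbf{0},\quad \by\in\mathcal{C}. \label{eq:problem}
\end{align}

\begin{Assumption}\label{as:opt}
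Problem \eqref{eq:problem} has an optimal solution. Fix any one, call it $\by^\ast=[x_f^\ast;\mu_l^{(f),\ast}]$, and write $U^\ast=U(\by^\ast)$.
\end{Assumption}

\begin{Assumption}\label{as:mult}
Some vector $\blam^\ast\ge\mathbf{0}$ satisfies $\sup_{\by\in\mathcal{C}}\{U(\by)-(\blam^\ast)\tran\bA\by\}=U^\ast$.
\end{Assumption}

These are the two assumptions of \cite{YN17}. The second is used only for the queue bounds. The algorithm will be compared with an optimal solution that carries no superfluous flow.

\begin{Fact}\label{fact:balanced}
Under Assumption \ref{as:opt}, there is an optimal solution $\hat{\by}$ with $\mathbf{0}\le\hat{\by}\le\by^\ast$ and $\bA\hat{\by}=\mathbf{0}$ in which no session has a positive rate on a link leaving its destination.
\end{Fact}
\begin{IEEEproof}
The feasible vectors $\by\le\by^\ast$ with source rates $x_f^\ast$ are all optimal and form a nonempty compact set. Let $\hat{\by}$ minimize the sum of the link rates over this set. If constraint $(n,f)$ is slack, then $f$ has a positive rate on some link leaving $n$. This rate can be lowered slightly, since doing so can only loosen a constraint at the other end of the link. The same is true of a positive rate of $f$ leaving $\Dst(f)$, where $f$ has no constraint. Either case contradicts minimality.
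\end{IEEEproof}

\section{The Yu--Neely Backpressure Algorithm}

\subsection{Virtual and Physical Queues}

Given decisions $\by[t]\in\mathcal{C}$ for $t\in\{0,1,\ldots\}$, the virtual queues, which may be negative, are defined by
\begin{align}
\bQ[0]=\mathbf{0},\qquad \bQ[t+1]=\bQ[t]+\bA\by[t]. \label{eq:Q}
\end{align}
The physical queue of session $f$ at node $n\ne\Dst(f)$ starts at $Z_n^{(f)}[0]=0$ and obeys
\begin{align}
Z_n^{(f)}[t+1]\le\max\Big\{Z_n^{(f)}[t]-\sum_{l\in\mathcal{O}(n)}\mu_l^{(f)}[t],\,0\Big\}+x_f[t]\mathbf{1}_{\{n=\Src(f)\}}+\sum_{l\in\mathcal{I}(n)}\mu_l^{(f)}[t]. \label{eq:Z}
\end{align}
The following lemma refines the bound on physical queues in \cite[Lemma 1]{YN17}.

\begin{Lem}\label{lm:physical}
If $a\le Q_n^{(f)}[t]\le b$ for all $t\ge0$, then $Z_n^{(f)}[t]\le b-a+\sum_{l\in\mathcal{O}(n)}C_l$ for all $t\ge0$.
\end{Lem}
\begin{IEEEproof}
Drop the indices from the queues and let $c=\sum_{l\in\mathcal{O}(n)}C_l$. Subtracting \eqref{eq:Q} from \eqref{eq:Z} gives
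\begin{align*}
Z[t+1]-Q[t+1]\le\max\Big\{Z[t],\sum_{l\in\mathcal{O}(n)}\mu_l^{(f)}[t]\Big\}-Q[t]\le\max\{Z[t]-Q[t],\;c-a\}.
\end{align*}
Since $a\le Q[0]=0$, we have $Z[0]-Q[0]\le c-a$. By induction, $Z[t]\le Q[t]+c-a\le b-a+c$ for all $t$.
\end{IEEEproof}

\subsection{The Algorithm and Its Vector Form}

Algorithm \ref{alg:bp} restates the algorithm of \cite{YN17}. As in that work, its maxima are understood to be attained.

\begin{algorithm}
\caption{The backpressure algorithm of \cite{YN17}}
\label{alg:bp}
Fix $\alpha_n>0$ for each node $n$, and set $\by[-1]=\mathbf{0}$. In slot $t\in\{0,1,\ldots\}$:
\begin{itemize}
\item Form the weights $\bW[t]=\bQ[t]+\bA\by[t-1]$, with the convention $W_{\Dst(f)}^{(f)}[t]=0$.
\item For each session $f$, with $n=\Src(f)$, let $x_f[t]$ maximize over $\dom(U_f)$ the function
\[U_f(x_f)-W_n^{(f)}[t]x_f-\alpha_n(x_f-x_f[t-1])^2.\]
\item For each link $l=(n,m)$, let $[\mu_l^{(f)}[t]]_{f\in\mathcal{F}}$ maximize, subject to \eqref{eq:link}, the function
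\[\sum_{f\in\mathcal{F}}\Big(\big(W_n^{(f)}[t]-W_m^{(f)}[t]\big)\mu_l^{(f)}-(\alpha_n+\alpha_m)\big(\mu_l^{(f)}-\mu_l^{(f)}[t-1]\big)^2\Big).\]
\item Obtain $\bQ[t+1]$ from \eqref{eq:Q}.
\end{itemize}
\end{algorithm}

Let $\bD$ be the diagonal matrix with entry $2\alpha_{\Src(f)}$ at coordinate $x_f$ and entry $2(\alpha_n+\alpha_m)$ at coordinate $\mu_{(n,m)}^{(f)}$. At these coordinates, $\bA\tran\bW[t]$ equals $W_{\Src(f)}^{(f)}[t]$ and $W_m^{(f)}[t]-W_n^{(f)}[t]$, respectively. Since $\mathcal{C}$ is the product of the local constraint sets, adding the local objectives shows that
\begin{align}
\by[t]~\text{ maximizes }~U(\by)-\bW[t]\tran\bA\by-\tfrac12(\by-\by[t-1])\tran\bD(\by-\by[t-1])~\text{ over }\mathcal{C}. \label{eq:joint}
\end{align}

\section{Performance Analysis of Algorithm \ref{alg:bp}}

Assumption \ref{as:opt} is in force throughout this section, and $\|\cdot\|$ is the Euclidean norm.

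\subsection{A Basic Fact from Convex Analysis}

\begin{Fact}\label{fact:first-order}
If $h$ is differentiable and $\bz$ maximizes $U-h$ over $\mathcal{C}$, then $\nabla h(\bz)\tran(\bz-\by)\le U(\bz)-U(\by)$ for all $\by\in\mathcal{C}$.
\end{Fact}
\begin{IEEEproof}
Let $\bz_\theta=\bz+\theta(\by-\bz)$ with $0<\theta\le1$. Maximality and concavity give $h(\bz)-h(\bz_\theta)\le U(\bz)-U(\bz_\theta)\le\theta(U(\bz)-U(\by))$. Divide by $\theta$ and let $\theta\to0$.
\end{IEEEproof}

\subsection{The Drift Inequality}

For any real vector $\by=[x_f;\mu_l^{(f)}]$, let $s_n^{(f)}(\by)=x_f^2\mathbf{1}_{\{n=\Src(f)\}}+\sum_{l\in\mathcal{I}(n)\cup\mathcal{O}(n)}(\mu_l^{(f)})^2$. Then, with sums over all nodes and sessions,
\begin{align}
\by\tran\bD\by=\sum_{n,f}2\alpha_n s_n^{(f)}(\by),\qquad \|\bA\by\|^2\le\sum_{n,f}(d_n+1)s_n^{(f)}(\by). \label{eq:CS}
\end{align}
The equality counts each link at its two ends. The inequality is Cauchy--Schwarz, since \eqref{eq:A} has at most $d_n+1$ terms. Hence
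\[\bM=\bD-\bA\tran\bA\]
is positive semidefinite whenever $\alpha_n\ge\frac12(d_n+1)$ for all $n$. With $\hat{\by}$ from Fact \ref{fact:balanced}, let $\be[t]=\by[t]-\hat{\by}$ and define the Lyapunov function
\[L[t]=\tfrac12\|\bQ[t]\|^2+\tfrac12\be[t-1]\tran\bM\be[t-1].\]

\begin{Lem}\label{lm:drift}
If $\alpha_n\ge\frac12(d_n+1)$ for all $n$, then $L[t+1]-L[t]\le U(\by[t])-U^\ast$ for all $t\ge0$.
\end{Lem}
\begin{IEEEproof}
Let $\bdel=\by[t]-\by[t-1]=\be[t]-\be[t-1]$. Then
\begin{align*}
L[t+1]-L[t]\overset{(a)}{\le}\bQ[t+1]\tran\bA\by[t]+\bdel\tran\bM\be[t]\overset{(b)}{=}\big(\bA\tran\bW[t]+\bD\bdel\big)\tran\be[t]\overset{(c)}{\le}U(\by[t])-U^\ast,
\end{align*}
where (a) applies the tangent bound $\phi(\mathbf{u})-\phi(\mathbf{v})\le\nabla\phi(\mathbf{u})\tran(\mathbf{u}-\mathbf{v})$ to the two convex quadratics in $L$; (b) holds because $\bA\by[t]=\bA\be[t]$ and $\bQ[t+1]-\bA\bdel=\bW[t]$; and (c) is Fact \ref{fact:first-order} applied to \eqref{eq:joint} with $\bz=\by[t]$ and $\by=\hat{\by}$.
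\end{IEEEproof}

\subsection{Utility Optimality Gap Analysis}

The constant of \cite[Lemma 8]{YN17} is
\begin{align*}
\zeta=\sum_{f\in\mathcal{F}}\Big(\sum_{n\ne\Dst(f)}\alpha_n s_n^{(f)}(\by^\ast)+\alpha_{\Dst(f)}\sum_{l\in\mathcal{I}(\Dst(f))}\big(\mu_l^{(f),\ast}\big)^2\Big).
\end{align*}
By \eqref{eq:CS}, it differs from $\frac12(\by^\ast)\tran\bD\by^\ast$ only in terms for rates that leave their own destination. Those rates vanish in $\hat{\by}$, and $\mathbf{0}\le\hat{\by}\le\by^\ast$. Therefore $L[0]=\frac12\hat{\by}\tran\bD\hat{\by}\le\zeta$.

\begin{Thm}\label{thm:utility}
Let $\alpha_n\ge\frac12(d_n+1)$ for all $n$. For every $t\ge1$, the averages $\overline{x}_f[t]=\frac1t\sum_{\tau=0}^{t-1}x_f[\tau]$ under Algorithm \ref{alg:bp} satisfy
\begin{align*}
\sum_{f\in\mathcal{F}}U_f(\overline{x}_f[t])\ge\frac1t\sum_{\tau=0}^{t-1}\sum_{f\in\mathcal{F}}U_f(x_f[\tau])\ge\sum_{f\in\mathcal{F}}U_f(x_f^\ast)-\frac{\zeta}{t}.
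\end{align*}
\end{Thm}
\begin{IEEEproof}
The first inequality is Jensen's. For the second, sum Lemma \ref{lm:drift} over the first $t$ slots:
\begin{align}
\sum_{\tau=0}^{t-1}\big(U(\by[\tau])-U^\ast\big)\ge L[t]-L[0]\ge\tfrac12\|\bQ[t]\|^2-\zeta. \label{eq:sum}
\end{align}
Now drop the square and divide by $t$.
\end{IEEEproof}

\subsection{Queue Stability Analysis}

\begin{Thm}\label{thm:queue}
Let Assumption \ref{as:mult} hold, let $\alpha_n\ge\frac12(d_n+1)$ for all $n$, and put $R=\sqrt{\|\blam^\ast\|^2+2\zeta}$. Under Algorithm \ref{alg:bp}, $\|\bQ[t]-\blam^\ast\|\le R$ for all $t\ge0$. In particular, every virtual queue satisfies
\[|Q_n^{(f)}[t]|\le2\|\blam^\ast\|+\sqrt{2\zeta}.\]
\end{Thm}
\begin{IEEEproof}
The case $t=0$ is clear. For $t\ge1$,
\begin{align*}
\tfrac12\|\bQ[t]\|^2-\zeta\overset{(a)}{\le}\sum_{\tau=0}^{t-1}\big(U(\by[\tau])-U^\ast\big)\overset{(b)}{\le}\sum_{\tau=0}^{t-1}(\blam^\ast)\tran\bA\by[\tau]\overset{(c)}{=}(\blam^\ast)\tran\bQ[t],
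\end{align*}
where (a) is \eqref{eq:sum}; (b) is Assumption \ref{as:mult}; and (c) is \eqref{eq:Q}. The outer inequality says that $\|\bQ[t]-\blam^\ast\|^2\le R^2$. Hence $\|\bQ[t]\|\le\|\blam^\ast\|+R$, and $R\le\|\blam^\ast\|+\sqrt{2\zeta}$.
\end{IEEEproof}

\begin{Cor}\label{cor:physical}
Under the hypotheses of Theorem \ref{thm:queue}, every physical queue satisfies, for all $t\ge0$,
\[Z_n^{(f)}[t]\le2R+\sum_{l\in\mathcal{O}(n)}C_l\le2\|\blam^\ast\|+2\sqrt{2\zeta}+\sum_{l\in\mathcal{O}(n)}C_l.\]
\end{Cor}
\begin{IEEEproof}
By Theorem \ref{thm:queue}, $Q_n^{(f)}[t]$ stays in a fixed interval of length $2R$. Apply Lemma \ref{lm:physical}.
\end{IEEEproof}

\subsection{Comparison with Earlier Analyses}\label{sec:compare}

Theorems \ref{thm:utility}--\ref{thm:queue} and Corollary \ref{cor:physical} contain the results with the same numbers in \cite{YN17}. The physical queue bound has $2\|\blam^\ast\|$ in place of $4\|\blam^\ast\|$. The queue bounds of \cite{YN17} are stated for $\alpha_n\ge\frac12(d_n+1)^2$, which implies the condition used here, although their proof also needs only the weaker condition.

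Three ingredients are retained from \cite{YN17} and were proved again above: the vector form \eqref{eq:joint}, the count of $d_n+1$ terms in \eqref{eq:CS}, and the use of $\blam^\ast$ to bound the accumulated utility from above. The strong concavity lemma (Lemma 4 there), the drift expansion (Lemma 5) and the cancellation argument (Lemma 7, proved in Appendix F) are replaced by Fact \ref{fact:first-order} and the display in Lemma \ref{lm:drift}.

To obtain the same results from \cite{LY23}, one would still need Fact \ref{fact:balanced}, Lemma \ref{lm:physical}, \eqref{eq:joint} and \eqref{eq:CS}. One would then eliminate the queues through $\bW[t+1]=\bW[t]+\bA(2\by[t]-\by[t-1])$, write both updates as a subdifferential inclusion for the Lagrangian with the matrix
\[\mathbf{P}=\begin{bmatrix}\bD&-\bA\tran\\-\bA&\mathbf{I}\end{bmatrix},\]
verify that $\mathbf{P}$ is positive semidefinite, carry out the four-line estimate of the saddle gap, and convert that gap back into utility and queue bounds. The proof above keeps only the estimate and dispenses with the reformulation around it. The saving lies in these omitted steps and not in a different mechanism, since $2L[t]$ is the quadratic form of $\mathbf{P}$ at $(\be[t-1],\bW[t])$.

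The direct argument also adapts to smaller parameters, for which \eqref{eq:CS} no longer gives the semidefiniteness of $\mathbf{P}$ that \cite{LY23} requires. The Appendix shows that all of the bounds above hold unchanged for $\alpha_n\ge\frac38(d_n+1)$.

\section{Conclusion}

This paper derives the utility and queue guarantees of the Yu--Neely algorithm from one drift inequality with a three-step proof. Summing that inequality places the accumulated utility surplus between $\frac12\|\bQ[t]\|^2-\zeta$ and $(\blam^\ast)\tran\bQ[t]$. The lower bound gives the $O(1/t)$ utility gap, and the two bounds together confine the virtual queues to a ball around the Lagrange multiplier.

\appendix[Extension to Smaller Parameters]

This appendix is not needed for the results of \cite{YN17}. That the proximal weight can be reduced by a factor of $3/4$ is known for augmented Lagrangian and primal-dual methods \cite{HMY20,BUG23}. Here it costs one more term in the Lyapunov function.

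Suppose $\alpha_n\ge\frac38(d_n+1)$ for all $n$. By \eqref{eq:CS}, $\widetilde{\bM}=\bD-\frac34\bA\tran\bA$ is positive semidefinite. Write $\bg[t]=\bA\by[t]=\bA\be[t]$ and define
\[\widetilde{L}[t]=\tfrac12\|\bQ[t]\|^2+\tfrac18\|\bg[t-1]\|^2+\tfrac12\be[t-1]\tran\widetilde{\bM}\be[t-1].\]
With $\bdel=\by[t]-\by[t-1]$,
\begin{align*}
\widetilde{L}[t+1]-\widetilde{L}[t]&\overset{(a)}{\le}\bQ[t]\tran\bg[t]+\tfrac12\|\bg[t]\|^2+\tfrac14(\bg[t]+\bg[t-1])\tran\bg[t]+\bdel\tran\widetilde{\bM}\be[t]\\
&\overset{(b)}{=}\big(\bA\tran\bW[t]+\bD\bdel\big)\tran\be[t]\overset{(c)}{\le}U(\by[t])-U^\ast.
\end{align*}
Step (a) expands the change in the first term of $\widetilde{L}$ exactly, and applies the tangent bound to the other two, taking $\mathbf{u}=\bg[t]$ and $\mathbf{v}=-\bg[t-1]$ in the second. Step (b) uses $\bdel\tran\widetilde{\bM}\be[t]=\bdel\tran\bD\be[t]-\frac34(\bg[t]-\bg[t-1])\tran\bg[t]$. Step (c) is as in Lemma \ref{lm:drift}. Since $\widetilde{L}[0]=\frac12\hat{\by}\tran\bD\hat{\by}\le\zeta$ and $\widetilde{L}[t]\ge\frac12\|\bQ[t]\|^2$, inequality \eqref{eq:sum} holds with $\widetilde{L}$ in place of $L$. Theorems \ref{thm:utility}--\ref{thm:queue} and Corollary \ref{cor:physical} follow as before.

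\end{document}
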